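# A Singular Limit of Smoothed Sign Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Klabjan (2024) analyze smoothed sign descent for quadratically parameterized regression on block data and find a warm-up stage after which half of the weights are small. We ask whether these weights can then be ignored, and whether the algorithm turns into sign descent as its stability constant $\varepsilon$ vanishes. Both answers are negative. The small weights fall to size $e^{-\kappa_i/\varepsilon}$, and the exponents $\kappa_i$ govern the rest of training. When arbitrary examples of small norm are added to block data, the iterates converge to a minimizer of an explicit weighted $\ell_1$ norm, up to an error exponentially small in $1/\varepsilon$. The initialization scale is fixed, and the step size may be proportional to $\varepsilon$. For $D$ Gaussian features with a dominant mean, every sufficiently small $\varepsilon>0$ therefore recovers a $k$-sparse signal from $O(k\log(eD/k))$ examples. With $\varepsilon=0$ and the same initialization and step size, the training data are fitted without recovering the signal unless there are $\Omega(D)$ examples.

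## 1 Introduction

Sign descent is a common simplified model of ADAM and RMSProp. The link goes through smoothed sign descent, which divides each gradient coordinate by its magnitude plus a stability constant $\varepsilon$. As the step size tends to zero, full-batch ADAM and RMSProp follow the smoothed sign flow (Ma et al., 2022). Since $\varepsilon$ is tiny, it is then usual to drop it.

Wang and Klabjan (2024) keep $\varepsilon$ and study regression with the parameterization $\beta=w^+\odot w^+-w^-\odot w^-$. They assume that different examples have disjoint supports. After a warm-up stage, one weight of each pair is $O(\varepsilon)$, and the other drives dual dynamics whose potential is close to $\frac23\|\beta\|_{3/2}^{3/2}$. For blocks of size two they bound the KKT error of the limit with respect to this potential. In general their bound does not vanish with $\varepsilon$.

On such data no gradient coordinate changes sign, so the small weights are never needed again. On other data they are needed whenever a coefficient has to cross zero. We show that the time a small weight takes to return does not vanish with $\varepsilon$. These delays act as a regularizer that sign descent does not have.

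We make the following contributions.

- For arbitrary data, we describe the limits of the smoothed sign flow as $\varepsilon\to0$. They contain a hidden variable that keeps integrating the gradient while a weight rests at zero.
- For block data together with arbitrary examples of small norm, we prove convergence to a minimum weighted $\ell_1$ norm interpolator, with explicit weights and exponentially small error. The result covers both the iteration and the flow.
- For uncentered Gaussian features, we prove a gap of $k\log(eD/k)$ against $D$ in sample size between small positive $\varepsilon$ and $\varepsilon=0$. In particular, the limits of vanishing step size and vanishing stability constant do not commute.

Section 2 discusses earlier work, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2 Related Work

Gradient flow on this model is a mirror flow whose limit approaches a minimum $\ell_1$ norm interpolator as the initialization vanishes (Woodworth et al., 2020). In that limit, the logarithm of an inactive coordinate integrates the gradient until the coordinate activates (Berthier, 2023; Pesme and Flammarion, 2023). Noise and finite steps replace the initialization by a trajectory-dependent effective one, which can lead to a weighted $\ell_1$ norm (Pesme et al., 2021; Even et al., 2023). We borrow both the logarithmic variables and the idea of an effective initialization. In our setting the effective scale is produced by the smoothing and has a closed form. The main work is to show that it persists under updates that are far from gradient steps.

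For steepest descent in regression, Gunasekar et al. (2018) show that the limit need not minimize the corresponding norm. Jacobs et al. (2026) derive balance equations and steepest mirror flows for diagonal networks. They note that solutions need not be unique, and they do not characterize the selected interpolator. Jacobs and Burkholz (2026) obtain an $\ell_{3/2}$-type bias when the sign is smoothed by gradient noise. The closest work remains Wang and Klabjan (2024), whose model, block assumption and warm-up stage are our starting point. We know of no earlier variational description of the regression limit of deterministic smoothed sign descent on coupled examples whose error vanishes with $\varepsilon$.

The stability constant is known to affect the implicit bias in separable classification (Wang et al., 2026; Fan and Szepesvári, 2026). There the parameters travel an infinite distance while the gradient decays, so a fixed $\varepsilon$ eventually dominates every coordinate. The effect we study arises in bounded time, while the large weights are still taking sign steps.

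## 3 Dual Dynamics with a Vanishing Stability Constant

### 3.1 Background

Let $X\in\mathbb R^{N\times D}$ and $y\in\mathbb R^N$. For $w=(w^+,w^-)\in\mathbb R^{2D}$, set
$$z=w\odot w,\qquad \beta=z^+-z^-,\qquad A=[X,\,-X],\qquad r=y-Az,\qquad g=A^\top r .$$
The loss is $L(w)=\frac14\|r\|^2$, so $\nabla L=-w\odot g$. We initialize at $w(0)=\alpha\mathbf 1$ with $\alpha>0$. The index $i$ runs over $1,\dots,D$ and $j$ over $1,\dots,2D$; note that $g_{D+i}=-g_i$. Scalar functions act coordinatewise, and $\|\cdot\|$ is the Euclidean or operator norm.

Gradient flow satisfies $\frac{d}{dt}\log w=g$, so $\log(w/\alpha)$ stays in the range of $A^\top$. Divided by $\log(1/\alpha)$, this becomes the KKT condition of $\ell_1$ minimization as $\alpha\to0$. We will find the same structure with $\alpha$ fixed.

### 3.2 Problem Setup

Let $\psi(a)=a/(|a|+\varepsilon)$. We index iterates by the time $t\in\{0,\eta,2\eta,\dots\}$ and write $\Delta f(t)=f(t+\eta)-f(t)$. Smoothed sign descent with step size $\eta$ is
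$$\Delta w=\eta\,\psi(w\odot g). \tag{1}$$
By $\eta=0$ we mean the flow $\dot w=\psi(w\odot g)$. By $\varepsilon=0$ we mean sign descent, with $\psi=\operatorname{sgn}$ and $\operatorname{sgn}0=0$. For $\varepsilon>0$ and $w_j>0$, equation (1) rearranges to
$$\varepsilon\,\frac{\Delta w_j}{w_j}+|g_j|\,\Delta w_j=\eta\,g_j . \tag{2}$$
The first term looks negligible, but it sums to about $\varepsilon\log (w_j/\alpha)$, which need not be small. This raises two questions.

1. Does smoothed sign descent select the same solution as sign descent when $\varepsilon\to0$?
2. If it does not, which solution does it select?

### 3.3 Main Results

#### 3.3.1 Two Different Dynamics

The two propositions in this part hold for all data and are proved in Appendix A. We use the dual variable
$$\xi^\varepsilon=w+\varepsilon\log w,$$
which is the gradient in $z$ of the time-independent potential $\sum_j\big[\frac23z_j^{3/2}+\frac\varepsilon2(z_j\log z_j-z_j)\big]$.

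**Proposition 3.1.** *Let $\eta=0$. Every sequence $\varepsilon\to0$ has a subsequence along which $\xi^\varepsilon\to\xi$ and $w\to\max(\xi,0)$ uniformly on bounded time intervals. The limit $\xi$ is locally Lipschitz. With $g$ evaluated at the limiting weights,*
$$\dot\xi_j=g_j\ \text{ where }\xi_j<0,\qquad\qquad \dot\xi_j=\operatorname{sgn}g_j\ \text{ where }\xi_j>0\text{ and }g_j\ne0 .$$

So when a weight reaches zero, its dual variable keeps falling. The weight returns only after the accumulated gradient has been cancelled. Sign descent has no such delay.

**Proposition 3.2.** *Let $\varepsilon=0$, $\eta>0$ and $\alpha/\eta\notin\mathbb Z$. Then $M_i=|w_i^+|+|w_i^-|$ is nondecreasing, and $\Delta\beta_i=2\eta M_i\operatorname{sgn}g_i$.*

Under sign descent, a coefficient therefore crosses zero with steps at least as long as any it has taken before.

#### 3.3.2 Characterization of the Convergent Solution by a Weighted $\ell_1$ Norm

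We now add arbitrary examples, scaled by a factor $\gamma>0$, to block data. The blocks may have any size.

**Assumption 3.3.** *The system $X\beta=y$ is solvable, and*
$$X=\begin{pmatrix}X_0\\ \gamma X_1\end{pmatrix},\qquad y=\begin{pmatrix}y_0\\ \gamma y_1\end{pmatrix}.$$
*Column $i$ of $X_0$ has exactly one nonzero entry $x_i$. Row $n$ of $X_0$ has nonempty support $I_n$ and label $y^{(n)}$. With $\ell_n=\sum_{i\in I_n}|x_i|$ and $U_n=(|y^{(n)}|/\ell_n)^{1/2}$, we have $2\alpha<U_n$ for all $n$.*

For $i\in I_n$ define
$$\kappa_i=\tfrac23\,|x_i|\,\ell_n\,(U_n-2\alpha)^2(U_n+\alpha),\qquad \|\beta\|_\kappa=\sum_i\kappa_i|\beta_i|. \tag{3}$$
Let $\mathcal B$ be the set of minimizers of $\|\beta\|_\kappa$ subject to $X\beta=y$, and let $m_\kappa$ be the minimum. Neither depends on $\gamma$.

Let $\bar X,\bar y$ denote the data with $\gamma=1$, and let $\bar X^\dagger$ be the pseudoinverse. Fix $K\ge2$ that bounds each of
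$$D,\quad \|\bar X\|,\quad \|\bar X^\dagger\|,\quad \|\bar y\|,\quad 1/|x_i|,\quad 1/\alpha,\quad 1/(U_n-2\alpha),$$
and that satisfies
$$\operatorname{dist}_1(\beta,\mathcal B)\le K\,(\|\beta\|_\kappa-m_\kappa)\quad\text{whenever }X\beta=y . \tag{4}$$
Here $\operatorname{dist}_1$ is the $\ell_1$ distance. A finite $K$ exists by the error bound of Hoffman (1952) for linear programs.

**Assumption 3.4.** *For a sufficiently large absolute constant $C_0$,*
$$\gamma\le K^{-C_0},\qquad 0<\varepsilon\le\gamma^3,\qquad 0\le\eta\le\gamma\varepsilon .$$

There is no lower bound on $\varepsilon$. Both assumptions are in force in this part, whose proofs are in Appendix B. We write $a\lesssim b$ for $a\le K^{C}b$, and $O(b)$ for a quantity of norm $\lesssim b$. The exponent $C$ is absolute and does not depend on $C_0$.

For $\eta>0$, we measure the departure from the mirror structure of gradient flow by
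$$F(t)=\sum_{s<t}\eta\,g(s)-\varepsilon\log\frac{w(t)}\alpha . \tag{5}$$
By (2), $F_j$ is essentially the path integral $\int|g_j|\,dw_j$. Put $c=\frac12(\kappa,\kappa)\in\mathbb R^{2D}$. Training has two stages. The first fits the block examples and sets the value of $F$.

**Proposition 3.5.** *Let $\eta>0$. There are a time $t_1\le K+1$ and a vector $\nu\in\mathbb R^N$ such that the weights are positive and $O(1)$ on $[0,t_1]$, $\|r(t)\|>\gamma$ for $t<t_1$, and*
$$r(t_1)=O(\gamma),\qquad F(t_1)=c+A^\top\nu+O(\gamma).$$

The second stage fits the remaining examples. The weights can move by order one, and the gradients can change sign repeatedly. Nevertheless $F$ barely changes.

**Proposition 3.6.** *Let $\eta>0$. For all $t\ge t_1$, the weights are positive and $O(1)$, and*
$$F(t)=c+A^\top\nu+O(\gamma^{1/4}).$$

Adding coordinates $i$ and $D+i$ of (5) gives
$$w_i^+(t)\,w_i^-(t)=\alpha^2\exp\Big(-\frac{\kappa_i+O(\gamma^{1/4})}{\varepsilon}\Big)\qquad(t\ge t_1).$$
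Gradient flow keeps this product equal to $\alpha^2$. Thus the first stage in effect restarts the model from an exponentially small initialization.

**Theorem 3.7.** *Under Assumptions 3.3 and 3.4, $\beta(t)$ converges to an interpolator $\beta^\infty$. For an absolute constant $C$ and all $t\ge0$,*
$$\operatorname{dist}_1(\beta(t),\mathcal B)\le K^C\Big(\frac{\|r(t)\|}\gamma+e^{-1/(K^C\varepsilon)}\Big). \tag{6}$$
*In particular, $\operatorname{dist}_1(\beta^\infty,\mathcal B)\le K^Ce^{-1/(K^C\varepsilon)}$.*

The difficult step is Proposition 3.6, which controls a path integral over infinite time, uniformly in $\varepsilon$. Where a weight is large, the decrease of the loss pays for its contribution. Where it is small, we sum by parts and bound the variation of the residual by an energy inequality. The resulting estimates are summable over the periods in which the residual halves. Equation (5) is then an approximate KKT condition for a linear program with an entropy term of size $\varepsilon$. By (4), small errors in the cost of this program create no new minimizers, which is why the error $\gamma^{1/4}$ does not appear in (6).

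Without the added examples, $\mathcal B$ contains every interpolator whose signs agree with those of $X^\top y$. The $\ell_1$ bias is therefore invisible on block data, but one more example can reveal it. Take $X_0=(1,1,1)$, $y_0=3$, $X_1=(1,0,-1)$, $y_1=5$ and any $\alpha<1/2$. For each small $\gamma$, the limit tends to $(4,0,-1)$ as $\varepsilon\to0$. The minimum $\ell_{3/2}$ norm interpolator has a nonzero middle coordinate.

The dynamics are unchanged by an orthogonal transformation of the rows of $(X,y)$. The case of one block thus covers data with a sufficiently dominant top right singular vector $\phi$ that has no zero entry. The selected norm is then proportional to $\sum_i|\phi_i||\beta_i|$ for every admissible $\alpha$.

**Extension to ADAM.** For fixed $\varepsilon>0$, fixed momentum parameters and a bounded Lipschitz gradient, full-batch ADAM and RMSProp converge to the flow uniformly on bounded time intervals as $\eta\to0$ (Ma et al., 2022, Proposition 1). This applies here after $L$ is cut off outside a ball containing the trajectory. Hence (6) holds for both methods in the limit $\eta\to0$ at each fixed $t$.

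#### 3.3.3 Separation from Sign Descent

Consider independent Gaussian features with mean $1$ and standard deviation $\gamma$, with the loss averaged over examples. That is,
$$X=N^{-1/2}(\mathbf 1\mathbf 1^\top+\gamma\Gamma),\qquad y=X\beta^*,$$
where $\Gamma$ has independent standard normal entries. Fix a signal $\beta^*$ with at most $k$ nonzero entries, $\|\beta^*\|_\infty\le1$ and $\sum_i\beta_i^*\ge k/2$. It may have entries of both signs. The proofs for this part are in Appendix C.

**Theorem 3.8.** *There is an absolute constant $C$ with the following property. Suppose that*
$$Ck\log\frac{eD}k\le N\le\frac D{4C},\qquad 0<\gamma\le D^{-C},\qquad \frac1D\le\alpha\le\frac14\sqrt{\frac kD}.$$
*Then, with probability at least $1-Ce^{-N/C}$, both statements below hold.*

*(i) For all $0<\varepsilon\le\gamma^3$ and $0\le\eta\le\gamma\varepsilon$, we have $r(t)\to0$ and, for all $t$,*
$$\|\beta(t)-\beta^*\|_1\le D^C\big(\|r(t)\|/\gamma+e^{-1/(D^C\varepsilon)}\big).$$

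*(ii) For $\varepsilon=0$ and all $0<\eta\le\gamma^4$ with $\alpha/\eta\notin\mathbb Z$, there is a time $t_*$ with $\|r(t_*)\|\le CD^2\eta/\gamma$. For all $t\le t_*$,*
$$\|\beta(t)\|_\infty\le \frac{CN}D,\qquad \|\beta(t)-\beta^*\|\ge\Big(1-\frac{2CN}D\Big)\|\beta^*\| .$$

When $N=o(D)$, sign descent thus fits the data to a precision proportional to its step size while its relative error is still at least $1-o(1)$. To compare the two limits under one stopping rule, fix $\zeta>0$ and let $\hat\beta_{\varepsilon,\eta}$ be the first iterate with $\|r\|<\zeta$.

**Corollary 3.9.** *Let $\eta\to0$ along a fixed sequence with $\alpha/\eta\notin\mathbb Z$. Almost surely on the event of Theorem 3.8, for every $\zeta>0$,*
$$\limsup_{\varepsilon\to0}\,\limsup_{\eta\to0}\|\hat\beta_{\varepsilon,\eta}-\beta^*\|\le \frac{D^C\zeta}\gamma,\qquad \liminf_{\eta\to0}\,\liminf_{\varepsilon\to0}\|\hat\beta_{\varepsilon,\eta}-\beta^*\|\ge\Big(1-\frac{2CN}D\Big)\|\beta^*\| .$$

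## 4 Conclusion

The weights suppressed during the warm-up of smoothed sign descent retain the accumulated gradient in their logarithms. On perturbed block data this produces a weighted $\ell_1$ bias that becomes exact as $\varepsilon\to0$ and that sign descent lacks. The smoothed sign flow and sign descent are therefore not interchangeable models of adaptive methods.

Our theorems need a polynomially small $\gamma$, and we have not optimized the exponent. They do not locate the transition in $\eta/\varepsilon$. In particular, Theorem 3.7 does not cover the default settings of ADAM, where $\eta\gg\varepsilon$. We also make no claim about sign descent after time $t_*$.

## A Proof of Results in Section 3.3.1

### A.1 Proof of Proposition 3.1

The vector field is bounded and locally Lipschitz, and each hyperplane $w_j=0$ is invariant. Hence $0<w_j(t)\le\alpha+t$, and $g$ is bounded on bounded intervals, uniformly in $\varepsilon$. We have
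$$\dot\xi_j^\varepsilon=g_j\,\frac{w_j+\varepsilon}{w_j|g_j|+\varepsilon},\qquad |\dot\xi^\varepsilon_j|\le\max(1,|g_j|).$$
The Arzelà–Ascoli theorem gives a subsequence with a locally Lipschitz limit $\xi$. For $\varepsilon\le1$, the difference $|w_j-\max(\xi_j^\varepsilon,0)|$ is at most $\varepsilon$ if $w_j<\varepsilon$, and at most $\varepsilon|\log w_j|$ otherwise. So $w$ and $g$ also converge locally uniformly.

On a compact interval where $\xi_j<0$, we have $w_j\le e^{\xi_j^\varepsilon/\varepsilon}=o(\varepsilon)$, and so $\dot\xi_j^\varepsilon\to g_j$ uniformly. On a compact interval where $\xi_j>0$ and $g_j\neq0$, the product $w_j|g_j|$ stays away from zero, and so $\dot\xi_j^\varepsilon\to\operatorname{sgn}g_j$ uniformly. ∎

### A.2 Proof of Proposition 3.2

All weights lie in $\alpha+\eta\mathbb Z$, so none is zero. Let $s=\operatorname{sgn}g_i$. After one step, the magnitudes of the two weights are $\big||w_i^+|+\eta s\big|$ and $\big||w_i^-|-\eta s\big|$. Their sum is at least $M_i$, and the difference of their squares is $\beta_i+2\eta M_is$. ∎

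## B Proof of Results in Section 3.3.2

**Notation.** We take $\eta>0$ until the end of the proof of Theorem 3.7. The numbers $\alpha$, $U_n$, $\ell_n$, $\kappa_i$ and their reciprocals are $O(1)$, and $U_n\le K$. Let $c_{\min}=\min_jc_j$. Only finitely many implicit exponents occur, and $C_0$ is chosen after all of them. Each quantity that is $O(\gamma^{1/4})$ can therefore be made smaller than any fixed power of $1/K$.

Define the energy
$$G=\sum_j\Psi(w_jg_j),\qquad \Psi(a)=\int_0^a\psi .$$
Note that $0\le\Psi(a)\le|a|$.

**Lemma B.1 (One step).** *Suppose that $w(t)$ is positive and $O(1)$. Then $w(t+\eta)$ is positive, $\Delta z_j$ has the sign of $g_j$, and*
$$\Delta F_j=|g_j|\Delta w_j+\chi_j\quad\text{with}\quad 0\le\chi_j\le\gamma\eta g_j^2, \tag{7}$$
$$\sum_j|g_j|\,|\Delta z_j|\le-\Delta\|r\|^2, \tag{8}$$
$$\frac{\|\Delta r\|^2}{4\eta}\le-\Delta G+O(\eta\|r\|). \tag{9}$$

*Proof.* Both $r$ and $g$ are $O(1)$. The ratio $\theta_j=\Delta w_j/w_j$ has the sign of $g_j$ and satisfies
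$$|\theta_j|\le\eta|g_j|/\varepsilon\le\gamma|g_j|\le\tfrac12,\qquad \varepsilon\theta_j^2\le\gamma\eta g_j^2 . \tag{10}$$
This proves positivity. By (2) and (5), equation (7) holds with $\chi_j=\varepsilon(\theta_j-\log(1+\theta_j))\in[0,\varepsilon\theta_j^2]$.

Next, $\Delta z_j=z_j\theta_j(2+\theta_j)$ has the sign of $g_j$, and $|\Delta z_j|\lesssim\gamma|g_j|$. Thus $\|A\Delta z\|^2\le\sum_j|g_j||\Delta z_j|$. Since $\Delta\|r\|^2=-2\langle g,\Delta z\rangle+\|A\Delta z\|^2$, we get (8).

For (9), let $\tilde w,\tilde g$ be the averages of the values at $t$ and $t+\eta$. Then
$$\Delta(w_jg_j)=\tilde w_j\Delta g_j+\tilde g_j\Delta w_j,\qquad \tilde w_j\Delta w_j=\tfrac12\Delta z_j,$$
and $\tilde g=O(\|r\|)$ by (8). The function $\psi$ is $1/\varepsilon$-Lipschitz and $\psi(w_jg_j)=\Delta w_j/\eta$. Therefore
$$\Delta G\le\frac{\langle\Delta z,\Delta g\rangle}{2\eta}+\sum_j\frac{\tilde g_j(\Delta w_j)^2}\eta+\frac{\|\Delta(w\odot g)\|^2}{2\varepsilon}.$$
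The first term equals $-\|\Delta r\|^2/(2\eta)$. The second is $O(\eta\|r\|)$ because $|\Delta w_j|\le\eta$. Since $1/\varepsilon\le\gamma/\eta$, the third is $O(\gamma\|\Delta r\|^2/\eta+\gamma\eta\|r\|^2)$. This proves (9). ∎

### B.1 Proof of Proposition 3.5

Negating an example together with its label leaves the dynamics unchanged. Negating a column swaps $w_i^+$ and $w_i^-$. We may thus assume that $y^{(n)}>0$ and $x_i>0$. Let $\bar t$ be the first grid time that is at least $K+1$. Since $|w_j(t)|\le\alpha+t$, Lemma B.1 applies inductively on $[0,\bar t]$.

**Step 1. The block residuals.** Let $\rho_n=y^{(n)}-\sum_{i\in I_n}x_i\beta_i$. On $[0,\bar t]$,
$$g_i=x_i\rho_n+O(\gamma^2)\quad(i\in I_n),\qquad |\Delta\rho_n|=O(\eta)\le\gamma .$$
If $|\rho_n|\ge\gamma$, then every $g_i$ with $i\in I_n$ has the sign of $\rho_n$ and magnitude at least $\gamma/(2K)$. The next step then moves $\rho_n$ toward zero.

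Let $\tau_n$ be the first time with $\rho_n\le\gamma$, or $\bar t$ if there is no earlier such time. It follows that $\rho_n(\tau_n)\ge0$. If $\tau_n<\bar t$, then also $|\rho_n|\le2\gamma$ on $[\tau_n,\bar t]$.

**Step 2. The trajectory.** Before $\tau_n$, the weights $w_i^+$ of the block increase and the weights $w_i^-$ decrease. Any of them that is at least $\gamma$ moves at a speed between $1-2K\varepsilon/\gamma^2\ge1-2K\gamma$ and $1$. So for $t\le\tau_n$,
$$w_i^+=\alpha+t+O(\gamma),\qquad w_i^-=(\alpha-t)_++O(\gamma). \tag{11}$$
Hence $\rho_n=\rho_n^0+O(\gamma)$ up to time $\tau_n$, where
$$\rho_n^0(t)=\ell_n\big(U_n^2-(\alpha+t)^2+(\alpha-t)_+^2\big).$$
This function has slope at most $-4\alpha\ell_n$ and vanishes at $T_n=U_n-\alpha\in(\alpha,K)$. From $\rho_n(\tau_n)\ge0$ we get $\tau_n\le T_n+O(\gamma)<K+1$. Thus $\rho_n(\tau_n)\le\gamma$, and so $\tau_n=T_n+O(\gamma)$.

Set $t_1=\max_n\tau_n$. Before $t_1$ some block has $\rho_n>\gamma$. At $t_1$ every block residual is at most $2\gamma$ in magnitude, and $\gamma(y_1-X_1\beta)=O(\gamma)$.

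**Step 3. The value of $F$.** Sum (7) over $t<t_1$ for a weight of block $n$. The terms $\chi_j$ contribute $O(\gamma)$, and so do the times after $\tau_n$. Before $\tau_n$ we have $|g_i|=x_i\rho_n^0+O(\gamma)$. Since $\rho_n^0$ is $O(1)$-Lipschitz, summation by parts lets us replace the weights by their approximations (11) at a cost of $O(\gamma)$. Replacing the sums by integrals costs $O(\eta)$. With $J_n=\int_0^\alpha\rho_n^0$ and $J_n'=\int_\alpha^{T_n}\rho_n^0$, we obtain
$$F_i(t_1)=x_i(J_n+J_n')+O(\gamma),\qquad F_{D+i}(t_1)=-x_iJ_n+O(\gamma).$$
Moreover,
$$x_iJ_n'=x_i\ell_n\int_{2\alpha}^{U_n}(U_n^2-u^2)\,du=\kappa_i .$$
The claim follows with $\nu_n=J_n+J_n'/2$ on the rows of $X_0$ and $\nu=0$ on the other rows. ∎

### B.2 Proof of Proposition 3.6

For $t\ge t_1$, as long as the weights are positive, define
$$\delta=F-c-A^\top\nu,\qquad p=c+\delta+\varepsilon\log(w/\alpha). \tag{12}$$
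By (5), $p(t)=\sum_{s<t}\eta g(s)-A^\top\nu$. Thus $\Delta p=\eta g$, and $p=(q,-q)$ for a vector $q$ in the row space of $\bar X$.

**Lemma B.2 (Boundedness).** *If $w(t)>0$, $\|r(t)\|\le\|r(t_1)\|$ and $\|\delta(t)\|_\infty\le c_{\min}/2$, then $w(t)$ and $p(t)$ are $O(1)$.*

*Proof.* Let $\omega=\max_jw_j$. By (12), $p_j\le\frac32c_j+\varepsilon\omega/\alpha$ for every $j$. Since $p=(q,-q)$, this upper bound gives $\|p\|\lesssim1+\omega$. Also $\|\bar X\beta\|\le\|\bar y\|+\|r\|/\gamma\lesssim1$. Hence
$$\langle p,z\rangle=\langle q,\beta\rangle=\langle q,\bar X^\dagger\bar X\beta\rangle\lesssim1+\omega .$$
On the other hand, $z_j\log(z_j/\alpha^2)\ge-\alpha^2$, so (12) gives $\langle p,z\rangle\ge c_{\min}\omega^2/2-D\varepsilon\alpha^2$. Thus $\omega^2\lesssim1+\omega$, which proves the lemma. ∎

**Lemma B.3 (One halving period).** *Let $t_1\le s<s'$ and $\sigma=\|r(s)\|\in(0,1]$. Suppose that $w>0$ and $w,p=O(1)$ on $[s,s']$, and that $\|r\|\ge\sigma/2$ on $[s,s')$. Then*
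$$\|F(s')-F(s)\|\lesssim\sigma^{3/4}\gamma^{-1/2}+\sigma^{1/2}.$$

*Proof.* Put $T=s'-s$ and $Q=(1+T)\sigma^2$. Sums over $t$ range over the grid times in $[s,s')$. By (8),
$$\|r\|\le\sigma\ \text{ on }[s,s'],\qquad \sum_t\sum_j|g_j||\Delta z_j|\le\sigma^2. \tag{13}$$

**Step 1. Bound the variation of the residual.** We have $0\le G\lesssim\sigma$, so (9) gives $\sum_t\|\Delta r\|^2/\eta\lesssim\sigma(1+T)$. There are $T/\eta$ steps. By Cauchy–Schwarz,
$$\sum_t\|\Delta r\|\lesssim\sigma^{1/2}(1+T). \tag{14}$$

**Step 2. Bound the change in $F$ in terms of $Q$.** For $h>0$, write $w_j=(w_j-h)_++\min(w_j,h)$. The first part changes in a step only if $w_j(t)+w_j(t+\eta)\ge h$, and then it changes by at most $|\Delta w_j|\le|\Delta z_j|/h$. By (13), it contributes at most $\sigma^2/h$ in absolute value to $\sum_t|g_j|\Delta w_j$.

For the second part, summation by parts and (14) give
$$\Big|\sum_t|g_j|\,\Delta\min(w_j,h)\Big|\le h\Big(|g_j(s)|+|g_j(s')|+\sum_t|\Delta g_j|\Big)\lesssim h\,\sigma^{1/2}(1+T).$$
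Choose $h=\sigma^{3/4}(1+T)^{-1/2}$ and add the terms $\chi_j$ from (7). This yields
$$\|F(s')-F(s)\|\lesssim\sigma^{1/4}Q^{1/2}+\gamma Q . \tag{15}$$

**Step 3. Bound $Q$.** The vector $d=(\bar X^\dagger(\bar y-\bar X\beta(s)),\,0)$ satisfies $Ad=r(s)$ and $\|d\|\le K\sigma/\gamma$. So $r(t)=A(d+z(s)-z(t))$, and
$$\frac{T\sigma^2}4\le\sum_t\eta\|r(t)\|^2=\sum_t\eta\langle g(t),d\rangle+\sum_t\eta\langle g(t),z(s)\rangle-\sum_t\eta\langle g(t),z(t)\rangle . \tag{16}$$
The first sum on the right equals $\langle p(s')-p(s),d\rangle=O(\sigma/\gamma)$.

Let $Y=\frac\varepsilon2\sum_j(z_j(s')-z_j(s))$. By (5) and the inequality $\log a\le a-1$, the second sum is
$$\frac\varepsilon2\sum_jz_j(s)\log\frac{z_j(s')}{z_j(s)}+\langle z(s),F(s')-F(s)\rangle\le Y+O(\|F(s')-F(s)\|).$$

For the third sum, multiply (2) by $z_j$ to get
$$\eta g_jz_j=\tfrac\varepsilon2\Delta z_j-\tfrac\varepsilon2z_j\theta_j^2+z_j|g_j|\Delta w_j .$$
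By (10), (13) and $w_j|\Delta w_j|\le|\Delta z_j|$, the third sum equals $Y+O(\gamma Q+\sigma^2)$.

The two copies of $Y$ cancel in (16). Using (15) and $\sigma^2\le\sigma/\gamma$, we find
$$Q\lesssim\sigma/\gamma+\sigma^{1/4}Q^{1/2}+\gamma Q .$$
The last term is absorbed on the left, so $Q\lesssim\sigma/\gamma+\sigma^{1/2}$. Substituting this into (15) proves the lemma. ∎

*Proof of Proposition 3.6.* We show by induction that, for all $t\ge t_1$,
$$w(t)>0,\qquad\|r(t)\|\le\|r(t_1)\|,\qquad\|\delta(t)\|_\infty\le c_{\min}/4 . \tag{17}$$
Proposition 3.5 gives (17) at $t_1$. Suppose that it holds on $[t_1,t]$. By Lemma B.2, $w$ and $p$ are $O(1)$ there. Lemma B.1 then gives the first two parts of (17) at $t+\eta$, as well as $\Delta\delta(t)=O(\eta)$. So Lemma B.2 applies at $t+\eta$ too, with the same constants.

Split $[t_1,t+\eta]$ into consecutive periods. Each ends at the first time $\|r\|$ falls below half of its value at the start of the period, or at $t+\eta$. The starting values satisfy $\sigma_l\le2^{-l}\|r(t_1)\|\lesssim2^{-l}\gamma$ for $l=0,1,\dots$. If one of them is zero, nothing changes afterwards. Lemma B.3 gives
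$$\|\delta(t+\eta)\|\lesssim\gamma+\sum_{l\ge0}\big(\sigma_l^{3/4}\gamma^{-1/2}+\sigma_l^{1/2}\big)\lesssim\gamma^{1/4},$$
with a constant independent of $t$. This closes the induction and proves the proposition. ∎

### B.3 Proof of Theorem 3.7

**Step 1. The error bound.** Let $R=\|r(t)\|/\gamma$. Every point of $\mathcal B$ is $O(1)$, because $m_\kappa\le\|\bar X^\dagger\bar y\|_\kappa$. For $t<t_1$ we have $R>1$ and $\beta=O(1)$, so (6) holds.

Let $t\ge t_1$. The point $\beta'=\beta+\bar X^\dagger(\bar y-\bar X\beta)$ interpolates, and $\beta'-\beta=O(R)$. Let $\beta^\circ\in\mathcal B$ be nearest to $\beta'$ in $\ell_1$, and let $z^\circ$ consist of its positive and negative parts. Put $E=\|z-z^\circ\|_1$ and $m_i=\min(z_i^+,z_i^-)$. Then
$$\|\beta-\beta^\circ\|_1\le E\le\|\beta-\beta^\circ\|_1+2\sum_im_i,\qquad \langle c,z-z^\circ\rangle=\tfrac12(\|\beta\|_\kappa-m_\kappa)+\sum_i\kappa_im_i .$$
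Let $b=\frac14\min(1/K,\min_i\kappa_i)$. Applying (4) to $\beta'$ gives $\langle c,z-z^\circ\rangle\ge2bE-O(R)$.

By Proposition 3.6, $\|\delta\|_\infty\le b$. Since $q=O(1)$ is orthogonal to $\beta'-\beta^\circ$, we also have $\langle p,z-z^\circ\rangle=\langle q,\beta-\beta'\rangle=O(R)$. Pairing (12) with $z-z^\circ$ therefore gives
$$bE\le O(R)+\frac\varepsilon2\sum_j(z_j-z_j^\circ)\log\frac{\alpha^2}{z_j}.$$

Let $e_j=|z_j-z_j^\circ|$ and $P=\max(\alpha^2,\|z^\circ\|_\infty^2/\alpha^2)\lesssim1$. The $j$-th summand is at most $e_j\log(P/e_j)$. If $z_j>z_j^\circ$, this holds because $e_j\le z_j$. If $z_j<z_j^\circ$, it holds because $z_je_j/\alpha^2\le P$. By concavity,
$$bE\le O(R)+\frac\varepsilon2E\log\frac{2DP}E .$$
If $\varepsilon\log(2DP/E)\le b$, then $E\lesssim R$. Otherwise $E\le2DPe^{-b/\varepsilon}$. This proves (6).

**Step 2. Convergence.** For $t\ge t_1$, equation (12) and $p=O(1)$ bound all weights below by a positive number independent of $t$ and $\eta$. Moreover,
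$$|g_j||\Delta z_j|\ge\frac{\eta\,w_j^2g_j^2}{w_j|g_j|+\varepsilon}.$$
Since $r$ lies in the range of $X$, $\|g\|$ is at least a fixed positive multiple of $\|r\|$. So (8) gives $\Delta\|r\|^2\le-\mu\eta\|r\|^2$ for some $\mu>0$ independent of $t$ and $\eta$. Hence $r$ decays exponentially. As $\|\Delta w\|\lesssim\eta\|r\|/\varepsilon$, the weights converge.

**Step 3. The flow.** For fixed $\varepsilon$, the iterates converge to the flow uniformly on bounded intervals as $\eta\to0$. Inequality (6), the bound on $w$ and the exponential decay of $r$ are uniform in $\eta$, so they hold for the flow. Then $\|\dot w\|\lesssim\|r\|/\varepsilon$ is integrable, and the flow converges. ∎

## C Proof of Results in Section 3.3.3

Rotate the rows so that $\mathbf 1\in\mathbb R^N$ is sent to $\sqrt Ne_1$. The rotated $\Gamma$ is again standard Gaussian, and we keep its name. Then $X=e_1\mathbf 1^\top+\gamma\Gamma/\sqrt N$. Let $x^\top$ be the first row of $X$, and let $X_1$ consist of the last $N-1$ rows of $\Gamma/\sqrt N$. Let $S$ be the support of $\beta^*$.

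For large $C$, the following events hold together with probability at least $1-Ce^{-N/C}$.

- **(E1)** $\|\Gamma\|\le3\sqrt D$ and $\|\Gamma\beta^*\|\le2\sqrt{Nk}$.
- **(E2)** $\|h_S\|_1\le\frac12\|h_{S^c}\|_1$ for all $h\in\ker X_1$.
- **(E3)** $\|\mu\mathbf 1+\Gamma^\top\lambda\|_1\ge D\|\lambda\|/4$ for all $\mu\in\mathbb R$ and $\lambda\in\mathbb R^N$.

Event (E1) is standard Gaussian concentration.

For (E2), the restricted isometry constant $\delta_{2k}$ of $\sqrt{N/(N-1)}\,X_1$ is at most $1/4$, except with probability exponentially small in $N$ (Baraniuk et al., 2008, Theorem 5.2). Kernel vectors then satisfy $\|h_S\|_1\le\frac{\sqrt2\delta_{2k}}{1-\delta_{2k}}\|h_{S^c}\|_1$ (Candès, 2008, Lemma 2.2).

For (E3), let $n=\lfloor D/2\rfloor$. Form $H\in\mathbb R^{n\times N}$ from the differences of $n$ disjoint pairs of columns of $\Gamma$, divided by $\sqrt2$. Then $H$ is standard Gaussian, and the left side of (E3) is at least $\sqrt2\|H\lambda\|_1$. By Plan and Vershynin (2014, Lemma 2.1),
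$$\sup_{\|\lambda\|=1}\Big|\tfrac1n\|H\lambda\|_1-\sqrt{2/\pi}\Big|\le4\sqrt{N/n}+u$$
with probability at least $1-2e^{-nu^2/2}$. Taking $u=1/5$ gives $\|H\lambda\|_1\ge n\|\lambda\|/2$, which suffices.

On (E1) we have $|x_i-1|\le3\gamma\sqrt D\le1/8$. Consequently
$$U^2:=\frac{\langle x,\beta^*\rangle}{\|x\|_1}\in\Big[\frac k{3D},\frac{2k}D\Big],\qquad U-2\alpha\ge\frac1{14\sqrt D}. \tag{18}$$

### C.1 Proof of Theorem 3.8

**Part (i).** Assumption 3.3 holds with the single block $X_0=x^\top$. We check that $K$ can be taken to be a fixed power of $D$. By (E1) and (18), only $\|\bar X^\dagger\|$ and (4) need an argument.

For $\lambda=(\lambda_1,\lambda')$ we have
$$\bar X^\top\lambda=\lambda_1\mathbf 1+N^{-1/2}\Gamma^\top(\gamma\lambda_1,\lambda').$$
So (E3) gives $\|\lambda'\|\le4\sqrt{N/D}\,\|\bar X^\top\lambda\|$. Then (E1) gives $|\lambda_1|\|x\|\le\|\bar X^\top\lambda\|+\|X_1^\top\lambda'\|\le13\|\bar X^\top\lambda\|$. Thus $\|\bar X^\dagger\|$ is bounded by an absolute constant.

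By (3) and (18), $\kappa_i=\kappa_0x_i$, where $1/\kappa_0$ is at most a fixed power of $D$. For $h\in\ker X$, event (E2) gives
$$\|\beta^*+h\|_\kappa-\|\beta^*\|_\kappa\ge\kappa_0\big(\tfrac78\|h_{S^c}\|_1-\tfrac98\|h_S\|_1\big)\ge\tfrac5{24}\kappa_0\|h\|_1 .$$
Hence $\mathcal B=\{\beta^*\}$, and (4) holds with a fixed power of $D$. Theorem 3.7 proves (i).

**Part (ii), Step 1. All coordinates first grow together.** Write $r=(\rho,r')$. Suppose that $\beta=s\mathbf 1$ with $0\le s\le U^2$. By (E1), (18) and $k\le N$,
$$\rho=\|x\|_1(U^2-s),\qquad\|r'\|\le\frac\gamma{\sqrt N}\big(2\sqrt{Nk}+6k\big)\le8\gamma\sqrt k .$$
Then $g_i\ge\frac78\rho-24\gamma^2\sqrt D$ for every $i\le D$, which is positive if $\rho>\gamma$.

Let $\tau$ be the first time with $\rho\le\gamma$. By induction, up to time $\tau$ all coordinates evolve identically, $s$ increases from $0$, $w_i^+=\alpha+t$, and $|w_i^-|\le\alpha$. Each of these steps lowers $\rho$ by at most $5\eta D\le\gamma$, so $\rho$ stays nonnegative. Hence $(\alpha+t)^2\le U^2+\alpha^2\le3k/D$ for $t\le\tau$, and $\tau$ is finite. At time $\tau$ we have $s\ge U^2/2$ and $\|r\|\le9\gamma\sqrt k$. Since $M_i^2\ge|\beta_i|$, Proposition 3.2 gives
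$$M_i(t)\ge\sqrt{k/(6D)}\qquad\text{for all $i$ and all }t\ge\tau .$$

**Step 2. The remaining residual is fitted quickly.** We have $X^\top r=\rho\mathbf 1+\gamma\Gamma^\top r/\sqrt N$. So (E3) gives, for $t\ge\tau$,
$$\sum_{i\le D}M_i|g_i|\ge a\|r\|,\qquad a=\frac\gamma{10}\sqrt{\frac{kD}N}.$$
Also $\|X\|\le2\sqrt D$. As long as all weights have magnitude at most $1$, Proposition 3.2 therefore yields
$$\Delta\|r\|^2=-4\eta\sum_{i\le D}M_i|g_i|+\|X\Delta\beta\|^2\le-4\eta a\|r\|+64D^2\eta^2 .$$
If $\|r\|>32D^2\eta/a$, the right side is at most $-2\eta a\|r\|$, so $\|r\|$ falls by at least $\eta a$. Such steps can continue for a time of at most $\|r(\tau)\|/a\le90\sqrt{N/D}$. During that time,
$$|w_j|\le\alpha+t\le\sqrt{3k/D}+90\sqrt{N/D}\le92\sqrt{N/D}\le1,$$
so the condition on the weights holds throughout.

We conclude that there is a time $t_*$ with $\|r(t_*)\|\le32D^2\eta/a\le320D^2\eta/\gamma$, and that $\|\beta(t)\|_\infty\le92^2N/D$ for $t\le t_*$. Finally, $\|\beta-\beta^*\|\ge\|\beta^*\|-\sqrt k\|\beta\|_\infty$ and $\|\beta^*\|\ge\sqrt k/2$. This proves (ii). ∎

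### C.2 Proof of Corollary 3.9

The first inequality follows from Theorem 3.8(i).

For the second, note that as $\eta$ ranges over the sequence, the sign descent iterates $\beta$ lie in a countable set that does not depend on $X$. For each fixed $\beta\ne\beta^*$, every coordinate of $X^\top X(\beta^*-\beta)$ is a nonzero polynomial in the entries of $X$, so it is almost surely nonzero. By Theorem 3.8(ii), $\beta(t)\ne\beta^*$ for $t\le t_*$, and the weights never vanish. So almost surely no coordinate of $\nabla L$ vanishes up to time $t_*$.

It follows that, for fixed $\eta$, the iterates of (1) up to time $t_*$ converge to those of sign descent as $\varepsilon\to0$. For small $\eta$ we have $\|r(t_*)\|<\zeta$, so for small $\varepsilon$ the stopping time is at most $t_*$. Theorem 3.8(ii) now gives the second inequality. ∎
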